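# When Does Dictionary Learning Look Separable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analysis of gradient descent for orthogonal dictionary learning is guided by a separable model of the objective, which has $3^n-1$ critical points in dimension $n$. We ask how many samples $p$ are needed before the actual objective, with smoothing parameter $\mu$, has the critical points of this model. Up to logarithmic factors the answer is $n^4+n^3/\mu$. The two terms reflect opposite failures. Below $n^4$, exponentially many critical points of the model go missing. Between $n^4$ and $n^3/\mu$, superexponentially many spurious local minimizers appear. Above $n^3/\mu$ there are no spurious minimizers, which improves the previous bound $n^3/\mu^2$ and is sharp up to logarithms for $\mu\le 1/n$. We also show that the sample size used by existing invariant-cone analyses of gradient descent is necessary for those cones to be invariant.

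## 1 Introduction

Nonconvex estimation problems are often understood through an idealized objective whose critical points can be written down. Concentration arguments then transfer some of its features to the objective computed from data. Different features transfer at different sample sizes, so an algorithm can succeed while the picture that motivated its analysis is false.

Complete orthogonal dictionary learning is a natural place to examine this. Gilboa, Buchanan and Wright [8] compare its objective to a separable function on the sphere. That function has one critical point for every nonzero pattern in $\{-1,0,1\}^n$, and it curves downward in the directions normal to the stable manifolds of its saddles. From this picture they extract a gradient inequality on certain cones, and prove the inequality for finite samples. They do not ask whether the picture itself survives.

Our main result is that it survives when $p\gtrsim n^4+n^3/\mu$, and that both terms are necessary. Ignoring logarithms, we find three regimes.

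| Sample size | Landscape |
|---|---|
| $p\gg n^4+n^3/\mu$ | Exactly $3^n-1$ critical points, located and indexed as in the model |
| $n^3/\mu\ll p\ll n^4$ | No spurious minimizers, but exponentially many critical points of the model are missing |
| $n^4\lesssim p\ll n^3/\mu$ | Superexponentially many spurious minimizers |

The exponential number of critical points drives both lower bounds. Near any one of them we exhibit a failure of exponentially small probability, and there are enough of them for it to occur.

## 2 Related Work

**Benign landscapes.** Building on [10], Sun, Qu and Wright [11] proved that there are no spurious minimizers when $\mu\lesssim n^{-5/4}$, the sparsity rate is below $1/2$, and $p\gtrsim n^3\mu^{-2}\log(n/\mu)$. This requires about $n^{11/2}$ samples. We show that the correct order at $\mu\asymp n^{-5/4}$ is $n^{17/4}$, and that $n^3\log n$ samples suffice for constant $\mu$. Mei, Bai and Montanari [9] match empirical and population critical points under general nondegeneracy assumptions. We use their idea of deforming one objective into the other, with a relative bound on the Hessian error in place of an absolute one.

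**Invariant cones.** The cones of [8] were used by Bai, Jiang and Sun [2] to analyze the unsmoothed objective. Both papers use about $n^4/\zeta^2$ samples to control cones with margin $\zeta$. Our Theorem 2 supplies a matching lower bound for the smoothed objective.

**Minimizers created by sampling.** Discretizing a convex surface splits its equilibria into clusters [6]. Wang, Díaz and Jiang [12] showed that, in fixed dimension, a nonsmooth empirical risk can have spurious minimizers near population saddles with probability bounded away from zero. Here the objective is smooth, the dimension grows, the probability tends to one, and we determine how much smoothing removes the effect. Our proof passes through Gaussian landscapes related to those in [1, 7]. Those works compute expected numbers of critical points, which do not by themselves imply existence.

## 3 Dictionary Learning and its Separable Model

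By rotation we take the dictionary to be the identity. The data $x_1,\dots,x_p$ are independent copies of a Bernoulli–Gaussian vector $x=(\sqrt{\beta_i}\,v_i)_{i\le n}$. Here $v\sim\mathcal N(0,I)$, and the $\beta_i$ independently equal $1/\theta$ with probability $\theta$ and $0$ otherwise. This normalization differs from [8] only by rescaling $\mu$ and the objective by constants. We study

$$f(q)=f_\mu(q)=\frac1p\sum_{j=1}^p h_\mu(q^*x_j),\qquad h_\mu(z)=\mu\log\cosh(z/\mu),\qquad q\in\mathbb S^{n-1},$$

and write $F=F_\mu=\mathbb Ef_\mu$. We also set $h_0(z)=|z|$.

The separable model is $\sum_i h_\mu(q_i)$. Its geometry for small $\mu$ is given in [8, Lemma 1]. The critical points form the set

$$\mathcal A=\{a/\|a\| : a\in\{-1,0,1\}^n,\ a\ne0\}.$$

A point $\alpha\in\mathcal A$ with $k$ nonzero entries has index $k-1$. Its stable manifold $W^s(\alpha)$ consists of the points whose entries of largest magnitude have the positions and signs of the nonzero entries of $\alpha$.

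Around each $\alpha$ we place the box

$$Q_\alpha=\{q\in\mathbb S^{n-1}:\|q-\alpha\|_\infty<\|\alpha\|_\infty/3\}.$$

These boxes are disjoint. For equal supports this is clear, and for distinct supports of sizes $k\le k'$ a common point would force both $k'>4k$ and $k'<4k$.

We say that $f$ **matches the model** if each $Q_\alpha$ contains exactly one critical point, this point is nondegenerate with the same index as $\alpha$, and there are no other critical points. We also consider the cones of [8],

$$\mathcal C_\zeta=\{q\in\mathbb S^{n-1}: q_1\ge(1+\zeta)\max_{i>1}|q_i|\}.$$

Throughout, $\theta\in(0,1)$ and $K\ge5$ are fixed, and

$$n^3\le p\le n^K,\qquad n^{-K}\le\mu\le\mu_0$$

for a small constant $\mu_0=\mu_0(\theta)\le 1$. Positive constants $c,C$ depend only on $\theta$ and $K$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, uniformly over the permitted parameters.

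## 4 Outline of the Relevant Geometric Features

Put $\langle q,u\rangle_\beta=\sum_i\beta_iq_iu_i$ and $S=\|q\|_\beta^2$. Let $\psi(z)=\mathbb Eh_\mu(\sqrt zN)$, where $N$ is standard normal. Conditioning on $\beta$ gives $F(q)=\mathbb E\psi(S)$. With

$$t_i=q_i^2,\qquad t_*=\max_i t_i,\qquad \Phi_i=\mathbb E[\beta_i\psi'(S)],\qquad\bar\Phi=\sum_i t_i\Phi_i,$$

the Riemannian derivatives are

$$\operatorname{grad}F(q)_i=2q_i(\Phi_i-\bar\Phi),\tag{1}$$

$$\operatorname{Hess}F(q)[u,u]=2\sum_i u_i^2(\Phi_i-\bar\Phi)+4\,\mathbb E\big[\psi''(S)\langle q,u\rangle_\beta^2\big],\qquad u\perp q.\tag{2}$$

The weakest features lie near the $2^n$ maximizers $\{\pm n^{-1/2}\}^n$. There the entries of (1) are $O(n^{-3/2})$, and (2) has order $1/n$. Sampling perturbs these quantities by up to about $\sqrt{n/p}$ and $\sqrt{n/(p\mu)}$ respectively. Comparing the two pairs suggests the thresholds $n^4$ and $n^3/\mu$.

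Both lower bounds use a set $\mathcal S\subset\{\pm n^{-1/2}\}^n$ of at least $1.9^n$ maximizers. Every $s\in\mathcal S$ has $s_1,s_2>0$, and any two elements agree in at least $cn$ places and disagree in at least $cn$ places. Greedy selection produces such a set, because for small $c$ each choice excludes at most $1.05^n$ candidates.

We call a vector **flat** if all its entries have magnitude between $1/(5\sqrt n)$ and $5/\sqrt n$.

## 5 Sufficient Sample Size

We first describe the population objective at points where its gradient is small.

**Lemma 1 (Population curvature).** *Let $q\in\mathbb S^{n-1}$.*

*(a) A unit tangent vector $u$ satisfies $\operatorname{Hess}F(q)[u,u]\le-ct_*$ if it is supported on $\{i:t_i=t_*\}$. The same holds if $t_*\le1/2$ and $u$ points toward a nearest signed basis vector.*

*(b) There is a constant $\varepsilon>0$ such that, if $\|\operatorname{grad}F(q)\|\le\varepsilon t_*^{3/2}$, then $\|q-\alpha\|_\infty\le\|\alpha\|_\infty/4$ for some $\alpha\in\mathcal A$. If this $\alpha$ has $k$ nonzero entries, the Hessian is at most $-ct_*$ on a subspace of dimension $k-1$ and at least $ct_*$ on a subspace of dimension $n-k$.*

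*Proof.* See Appendix A.

The Hessian fluctuates most in directions where it is already large. The next lemma takes advantage of this.

**Lemma 2 (Relative fluctuations).** *W.h.p., $\|\nabla f-\nabla F\|\le C\sqrt{n\log n/p}$ on the sphere. If $\delta=\sqrt{n^3\log n/(p\mu)}\le1$, then w.h.p. all unit vectors $u\perp q$ satisfy*

$$\big|\operatorname{Hess}f(q)[u,u]-\operatorname{Hess}F(q)[u,u]\big|\le\frac{C\delta}{n}\Big(1+\big|\operatorname{Hess}F(q)[u,u]\big|\Big).$$

*Proof.* See Appendix A.

**Theorem 1 (Geometry above the threshold).**

*(i) If $p\mu\ge Cn^3\log n$, then w.h.p. $f$ has exactly $2n$ local minimizers, one in each $Q_{\pm e_i}$. Its Hessian is at most $-c/n$ on every normal space of every $W^s(\alpha)$.*

*(ii) If $p\ge C(n^4+n^3/\mu)\log n$, then w.h.p. $f$ matches the model.*

*Proof.* See Appendix A.

Part (i) establishes, for the finite-sample objective, the curvature property that motivates [8].

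## 6 Necessary Sample Size

### 6.1 Missing critical points

At a fixed point, a coordinate of the gradient error has order $p^{-1/2}$. Varying the signs of the point makes it larger by a factor $\sqrt n$.

**Lemma 3 (Large gradient errors).** *Fix a flat unit vector $q$ with positive entries and a unit vector $u\in\operatorname{span}(e_1,e_2)$. Let $q^s=(q_i\operatorname{sign}s_i)_i$. W.h.p., at least $1.8^n$ elements $s\in\mathcal S$ satisfy*

$$u^*\nabla(f-F)(q^s)\ge c\sqrt{n/p}.$$

*Proof.* See Appendix B.

**Theorem 2 (Geometry below $n^4$).**

*(i) If $n^3\log^4n\le p\le cn^4$, then w.h.p. at least $1.8^n$ boxes $Q_\alpha$ contain no critical point of $f$.*

*(ii) If $0<\zeta\le1$ and $p\le cn^4/\zeta^2$, then w.h.p. $\mathcal C_\zeta$ is not invariant under the flow $\dot q=-\operatorname{grad}f(q)$.*

*Proof.* See Appendix B.

Part (ii) is sharp up to a logarithm. The argument of [2, 8], recalled in Appendix B, gives invariance when $p\ge Cn^4\zeta^{-2}\log n$.

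### 6.2 Additional critical points

**Theorem 3 (Geometry below $n^3/\mu$).** *Suppose that $p\ge n^4/\log n$, that $C\le M\le n^{1/7}$, and that*

$$p\mu\le\frac{n^3}{M\sqrt{\log n}}.$$

*Then w.h.p. $f$ has at least $(cM)^{(n-1)/2}$ local minimizers in the boxes around the maximizers of the model.*

*Proof.* See Appendix C.

These minimizers are almost orthogonal to every atom. There are at least $(\log n)^{n/5}$ of them once $p\mu\le n^3/\log n$, and at least $n^{n/15}$ once $p\mu\le n^{20/7}/\log n$.

The proof compares $f$ near each $s\in\mathcal S$ to a concave function plus an independent Gaussian field. Near a single $s$, the second moment method loses a factor of about $3^{n/2}$, and gives a success probability of only $1.8^{-n}$. The $1.9^n$ available locations make up for this loss.

### 6.3 The threshold

**Corollary (Threshold for matching the model).** *Let $p_*=n^4+n^3/\mu$. If $p\ge Cp_*\log n$, then w.h.p. $f$ matches the model. If $n^3\log^4n\le p\le p_*/(2\log n)$, then w.h.p. it does not.*

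*Proof.* The first claim is Theorem 1(ii). For the second, use Theorem 2(i) if $p\le n^4/\log n$. Otherwise $p\mu\le n^3/\log n$, and Theorem 3 applies with $M=\sqrt{\log n}$. ∎

## 7 Discussion

The curvature picture of [8] and the gradient inequality extracted from it need different amounts of data. Suppose that $n^4\log^6n\le p\le n^3/(\mu\log n)$, a range that is nonempty for the smoothing used there. The flow then crosses $\partial\mathcal C_\zeta$ strictly inward for every $\zeta\in[\log^{-2}n,1]$. By [8, Lemma 3], the $2n$ symmetric copies of these cones cover all but a vanishing fraction of the sphere. The minimizers of Theorem 3 lie in the remainder. In this range, randomly initialized gradient flow w.h.p. avoids a region full of local minimizers, so its success cannot be attributed to their absence.

We have not closed the logarithmic gaps, and we have treated only polynomial sample sizes. Theorem 2 shows that many boxes are empty, but it does not count all critical points below $n^4$. It would be interesting to know how the surviving ones are connected by the flow.

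## Appendix A: Proofs – Sufficient Sample Size

We use the identities $\psi'(z)=\frac12\mathbb Eh_\mu''(\sqrt zN)$ and

$$-\psi''(z)=\frac1{2\mu^2\sqrt z}\,\mathbb E\big[|N|\,(\operatorname{sech}^2\cdot\tanh)(\sqrt z|N|/\mu)\big].$$

Considering $\sqrt z\le\mu$ and $\sqrt z\ge\mu$ separately gives

$$\psi'(z)\asymp(z+\mu^2)^{-1/2},\qquad-\psi''(z)\asymp(z+\mu^2)^{-3/2}.\tag{3}$$

In particular $\psi''\le-c$ on the range $[0,1/\theta]$ of $S$.

Let $S_{ij}$ be $S$ with its $i$th and $j$th terms removed. Conditioning on $(\beta_i,\beta_j)$, as in [8], shows that for $t_i\le t_j$,

$$\Phi_i-\Phi_j=(1-\theta)\,\mathbb E\big[\psi'(S_{ij}+t_i/\theta)-\psi'(S_{ij}+t_j/\theta)\big]\ge c(t_j-t_i).\tag{4}$$

For $u\perp q$ we have $\mathbb E\langle q,u\rangle_\beta^2=\frac{1-\theta}\theta\sum_i t_iu_i^2$, and hence

$$\mathbb E\big[\psi''(S)\langle q,u\rangle_\beta^2\big]\le-c\sum_i t_iu_i^2.\tag{5}$$

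For flat $q$, we have $S_{ij}\ge c$ outside an event of probability $e^{-cn}$, and $S\ge c/n$ whenever $\beta\ne0$. Therefore

$$\mathbb E[S^{-3/2};\beta\ne0]\le C,\qquad|\Phi_i-\Phi_j|\le C|t_i-t_j|\qquad(q\text{ flat}).\tag{6}$$

At flat points, (1)–(6) also hold for $\mu=0$, with the event $\beta=0$ omitted.

**Proof of Lemma 1 (Population curvature).** Choose $j$ with $t_j=t_*$. By (4), $\Phi_j\le\bar\Phi$.

(a) In the first case the sum in (2) is nonpositive, and (5) finishes the proof. In the second case $u=\pm(e_j-q_jq)/\sqrt{1-t_*}$, so

$$\sum_i u_i^2(\Phi_i-\bar\Phi)=\frac{1-2t_*}{1-t_*}(\Phi_j-\bar\Phi)\le0.$$

Now apply (5), using $t_ju_j^2\ge t_*/2$.

(b) Let $g=\operatorname{grad}F(q)$, $J=\{i:t_i>t_*/2\}$, $k=|J|$ and $r=q_{J^c}$.

For $i\in J$, (1) gives $|\Phi_i-\bar\Phi|\le\varepsilon t_*$, so $t_*-t_i\le C\varepsilon t_*$ by (4). For $i\notin J$ and small $\varepsilon$, (4) gives $\Phi_i-\bar\Phi\ge ct_*$. Hence

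$$\|r\|\le C\|g\|/t_*\le C\varepsilon\sqrt{t_*}.$$

It follows that $kt_*=1+O(\varepsilon)$, which proves the claim about the location of $q$.

On tangent vectors supported in $J$, equations (2) and (5) bound the Hessian by $2\varepsilon t_*-ct_*$. This is the negative subspace.

For the positive subspace, let $y$ be a unit vector supported outside $J$, and consider the tangent vector $u=y-(y^*r)q_J/\|q_J\|^2$. Then $1\le\|u\|\le2$ and $|\langle q,u\rangle_\beta|\le C\|r\|$. The binomial tail bound used for (6) gives $\mathbb E[|\psi''(S)|;\beta_J\ne0]\le C$. Thus

$$\operatorname{Hess}F[u,u]\ge2\sum_{i\notin J}y_i^2(\Phi_i-\Phi_j)+4\mathbb E\big[\psi''(S)\langle r,y\rangle_\beta^2;\beta_J=0\big]-C\varepsilon t_*.\tag{7}$$

*Large $k$.* On the event $\beta_J=0$, convexity of $q\mapsto\mathbb E[h_\mu(q^*x)\mid\beta]$ gives

$$2\psi'(S)\|y\|_\beta^2+4\psi''(S)\langle r,y\rangle_\beta^2\ge0.$$

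We may therefore discard this event from all expectations in (7). Conditioning as in (4), the remaining coefficient of $2y_i^2$ is

$$\mathbb E[(\beta_i-\beta_j)\psi'(S);\beta_J\ne0]\ge ct_*\big(1-(1-\theta)^{k-1}\big)-C(1-\theta)^{k-1}t_*^{-1/2}.$$

Since $t_*\asymp1/k$, this is at least $ct_*$ for $k\ge k_0(\theta)$.

*Small $k$.* Let $k<k_0$. Then $\Phi_j,\bar\Phi\le C$, whereas for $i\notin J$,

$$\Phi_i\ge(1-\theta)^k\psi'(\|r\|^2/\theta)\ge\frac c{\|r\|+\mu}.$$

For small $\varepsilon$ and $\mu_0$, a lower bound of the same form holds for $\Phi_i-\Phi_j$ and $\Phi_i-\bar\Phi$. Equation (1) then gives $\|r\|\le C\varepsilon(\|r\|+\mu)$, so $\|r\|\le C\varepsilon\mu$. By (3), the right side of (7) is at least $c/\mu-C\varepsilon^2/\mu-C\varepsilon\ge c$. ∎

**Proof of Lemma 2 (Relative fluctuations).** For the gradient, apply Lemma 7 of Appendix D to $h_\mu'(q^*x)u^*x$. Its second moment is at most $1$, and $B=C\sqrt n$.

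For the Hessian, let $\varphi=h_\mu''(q^*x)(u^*x)^2$. Given $\beta$, write $q^*x=\sqrt SN$ and $u^*x=aN+a'N'$, where $N,N'$ are independent standard normals and $a^2+a'^2\le1/\theta$. Since $h_\mu''(\sqrt SN)$ is nonincreasing in $|N|$, Chebyshev's association inequality gives $\mathbb E[h_\mu''N^4]\le3\mathbb E[h_\mu''N^2]$. Together with $h_\mu''\le1/\mu$, this yields

$$\mathbb E\varphi^2\le\frac C\mu\,\mathbb E\varphi=\frac C\mu\big(\operatorname{Hess}F[u,u]+q^*\nabla F\big)\le\frac C\mu\big(1+|\operatorname{Hess}F[u,u]|\big).$$

Apply Lemma 7 with $B=Cn/\mu$. The remaining term $q^*\nabla(f-F)$ in the Riemannian Hessian is covered by the gradient bound. ∎

**Proof of Theorem 1 (Geometry above the threshold).** The bounds of Lemma 2 hold simultaneously for all $f^\lambda=(1-\lambda)F+\lambda f$, $\lambda\in[0,1]$. Since $t_*\ge1/n$, taking $\delta$ small transfers every Hessian inequality of Lemma 1 to $f^\lambda$, with half the constant. The normal space of $W^s(\alpha)$ consists of the tangent vectors supported on the support of $\alpha$. This proves the curvature claim in (i).

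Under the hypothesis of (ii), every critical point of every $f^\lambda$ has $\|\operatorname{grad}F\|\le\varepsilon n^{-3/2}$. By Lemma 1(b) it lies in some $Q_\alpha$, is nondegenerate, and has the index of $\alpha$. By compactness and the implicit function theorem, the number of critical points in each box does not depend on $\lambda$. By (1) and (4), the critical set of $f^0=F$ is $\mathcal A$. This proves (ii).

Under the hypothesis of (i), Lemma 1(a) excludes minimizers with $t_*\le1/2$. Lemma 1(b) still applies to all critical points with $t_*\ge1/3$. Every minimizer therefore lies in some $Q_{\pm e_i}$, and the same deformation shows that each of these boxes contains exactly one. ∎

## Appendix B: Proofs – Missing Critical Points

**Proof of Lemma 3 (Large gradient errors).** The variables $Z_s=h_\mu'(q^{s*}x)u^*x$ have variance at most $1$. By sign symmetry they have a common mean.

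For $s\ne s'$, write $q^{s*}x=a+P+R$ and $q^{s'*}x=a+P-R$. The three independent terms come from the first two coordinates, the other agreements, and the disagreements. With probability at least $c$ we have $|u^*x|\ge1$, $|a|\le1$, $|P|\le2$ and $R\ge4$. On this event $|Z_s-Z_{s'}|\ge2\tanh1$. Hence $\operatorname{Var}(Z_s-Z_{s'})\ge c$.

Split $\mathcal S$ into blocks of size $\lfloor1.05^n\rfloor$, discarding the remainder. By Sudakov's inequality and Gaussian concentration, a centered Gaussian vector with the covariance of $(Z_s)$ has maximum at least $2t$ on a given block w.h.p., where $t=c\sqrt n$.

Apply Lemma 8 of Appendix D to the sums $\sqrt p\,u^*\nabla(f-F)(q^s)$, with $U$ a single point. After truncating at $\|v\|\le3\sqrt n$, which has exponentially small effect, we have $B=C\sqrt{n/p}$, $V\le C$ and $\Lambda\le n$. The error is $O(n/\sqrt p)$. Thus each block w.h.p. contains a suitable $s$. By Markov's inequality, w.h.p. at least half of the blocks do, and this is more than $1.8^n$ blocks. ∎

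**Proof of Theorem 2 (Geometry below $n^4$).** (i) Suppose that $q\in Q_s$ is a critical point of $f$, and let $g=\operatorname{grad}F(q)$. By (4) and (1),

$$\|q-s\|^2\le n\sum_i(t_i-1/n)^2=\frac12\sum_{i,j}(t_i-t_j)^2\le Cn\sum_i(\Phi_i-\bar\Phi)^2\le Cn^2\|g\|^2.$$

Lemma 2 therefore gives $\|q-s\|\le C\log^{-3/2}n$.

Let $\varphi=(h_\mu'(q^*x)-h_\mu'(s^*x))\,e_1^*x$, and let $q_\lambda$ parametrize the segment from $s$ to $q$. Conditioning on $\beta$ and using $\int h_\mu''=2$ and (6), we get

$$\mathbb E\varphi^2\le2\int_0^1\mathbb E\big[h_\mu''(q_\lambda^*x)\,|(q-s)^*x|\,(e_1^*x)^2\big]d\lambda\le C\|q-s\|.$$

By Lemma 7, uniformly over such pairs,

$$|\partial_1(f-F)(q)-\partial_1(f-F)(s)|=o(\sqrt{n/p}).$$

The first coordinate of the equation $\operatorname{grad}f(q)=0$ reads

$$\partial_1(f-F)(q)=-g_1+q_1\,q^*\nabla(f-F)(q).$$

Here $|g_1|\le Cn^{-3/2}$ by (6), and the last term is $o(\sqrt{n/p})$ by Lemma 2. So a box $Q_s$ containing a critical point must satisfy

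$$\partial_1(f-F)(s)\le Cn^{-3/2}+o(\sqrt{n/p}).$$

When $p\le cn^4$, Lemma 3 with $u=e_1$ provides $1.8^n$ boxes that violate this inequality.

(ii) Take $q$ proportional to $(1+\zeta,1,\frac12,\dots,\frac12)$. Each $q^s$ lies on a smooth part of $\partial\mathcal C_\zeta$, with inward normal $u=(q_2e_1-q_1e_2)/\sqrt{t_1+t_2}$. By (1) and (6),

$$u^*\operatorname{grad}F(q^s)=\frac{2q_1q_2(\Phi_1-\Phi_2)}{\sqrt{t_1+t_2}}\ge-C\zeta n^{-3/2}.\tag{8}$$

Lemma 3 gives an $s$ with $u^*\operatorname{grad}f(q^s)>0$. The flow leaves the cone at that point. ∎

For the converse mentioned in Section 6.1, the identity in (8) and inequality (4) give $u^*\operatorname{grad}F\le-c\zeta n^{-3/2}$ on every face of $\mathcal C_\zeta$. By Lemma 2, the sign is preserved when $p\ge Cn^4\zeta^{-2}\log n$.

## Appendix C: Proofs – Additional Critical Points

We construct wells of $f_0$ that are wide and deep enough to survive smoothing. Set

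$$\sigma=\frac{n^3}{pM},\qquad\tau=\frac{n^3\log^4n}{p},\qquad T=\frac{\sqrt2\,\tau}\sigma=\sqrt2M\log^4n.$$

The wells will have radius $\sigma$. Note that $\tau\le n^{-1}\log^5n$.

Write the Gaussian part of each sample as $v=\sqrt{1-\tau^2}\,v'+\tau v''$, with $v',v''$ independent standard Gaussian vectors. Let $\mathcal G$ be generated by the variables $\beta$ and $v'$ of all samples, and let $\bar f=\mathbb E[f_0\mid\mathcal G]$.

For $s\in\mathcal S$ and a small constant $c_0$, we use the chart

$$q_s(w)=w+\sqrt{1-\|w\|^2}\,s,\qquad \mathcal D_s=\Big\{w\perp s:\|w\|_\infty\le\frac{c_0}{\sqrt n},\ \|w\|\le\frac{\log^2n}{\sqrt n}\Big\}.$$

The image of $\mathcal D_s$ lies in $Q_s$.

### C.1 The conditional mean

**Lemma 4 (Concave drift).** *On an event in $\mathcal G$ of high probability, the following holds for at least half of the $s\in\mathcal S$. The Hessian of $\bar f\circ q_s$ lies between $-C/n$ and $-c/n$ on $\mathcal D_s$. Every vector in $s^\perp$ of norm at most $cn^{-3/2}$ is its gradient at some point whose distance from $\partial\mathcal D_s$ is at least $c/\sqrt n$.*

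*Proof.* By symmetry, the Hessian of $F_0\circ q_s$ at $0$ is $-\kappa_0I$. By (2), (3) and (5), $\kappa_0\asymp1/n$.

Let $\eta=\sqrt n\|w\|_\infty$ and $q=q_s(w)$, and let $\dot q$ be the derivative of $q_s$ in a unit direction $u$. By (6), both $\Phi_i-\bar\Phi$ and $\|\operatorname{grad}F_0\|$ are $O(\eta/n)$. Also $\|q\|_\beta=(1+O(\eta))\|s\|_\beta$. The variable $\langle q,\dot q\rangle_\beta-\langle s,u\rangle_\beta$ is centered, with variance $O(\eta^2/n)$. Substituting in (2) gives

$$\|\nabla^2(F_0\circ q_s)(w)+\kappa_0I\|\le C\eta/n+e^{-cn}.\tag{9}$$

A summand of $\bar f$ has the form $\mathbb E_N|a+bN|$, where $a=q^*x^0$, $x^0=\mathbb E[x\mid\mathcal G]$ and $b=\tau\|q\|_\beta$. Let $\phi$ be the standard normal density. The second derivative of this summand along a unit vector $u$ is

$$\frac2b\,\phi(a/b)\Big(\dot a-\frac ab\dot b\Big)^2+2\phi(a/b)\,\ddot b,$$

where $\dot a=u^*x^0$, $|\dot b|\le C\tau$ and $0\le\ddot b\le C\tau/\|q\|_\beta$.

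Given $\beta\ne0$, we have $\mathbb E[\phi(a/b)^2\dot a^4]\le C\tau$. So for flat $q$ the second derivative has second moment at most $C/\tau$, by (6). Apply Lemma 7 with $B=Cn/\tau$, and bound $\nabla(\bar f-F_0)$ as in Lemma 2. This gives, w.h.p. on all $\mathcal D_s$,

$$\|\nabla^2((\bar f-F_0)\circ q_s)\|\le Cn^{-1}\log^{-3/2}n.\tag{10}$$

For small $c_0$, (9) and (10) prove the Hessian bounds.

The coordinates of $\xi_s=\nabla(\bar f\circ q_s)(0)$ are averages of centered sub-Gaussian variables. Hence $\|\xi_s\|_\infty\le C\sqrt{\log n/p}$ with probability at least $1-1/n$. W.h.p. this holds for at least half of the $s$.

For such $s$, the point $w^0=\xi_s/\kappa_0$ satisfies $\|w^0\|_\infty\le Cn^{-1}\log n$. By (9) and (10), the gradient at $w^0$ is $O(n^{-3/2}\log^{-1/2}n)$. Let $\|y\|\le cn^{-3/2}$, and maximize $\bar f(q_s(w))-y^*w$ over the ball of radius $c_0/(4\sqrt n)$ about $w^0$. By strong concavity the maximum is interior, so the gradient there equals $y$. ∎

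### C.2 The conditional fluctuations

Define

$$\Pi_\lambda(z)=\mathbb Ee^{-\lambda\|z\|_\beta^2},\qquad m(d\lambda)=\frac{1-e^{-\lambda T^2}}{2\pi^{3/2}\lambda^{5/2}}\,d\lambda,\qquad\gamma(z)=\int_0^\infty(1-\Pi_\lambda(z))\,m(d\lambda).$$

The identity $\sqrt a=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-\lambda a})\lambda^{-3/2}d\lambda$ gives, after integrating in $a$,

$$\gamma(z)=\frac2{3\pi}\,\mathbb E\big[(\|z\|_\beta^2+T^2)^{3/2}-\|z\|_\beta^3-T^3\big].\tag{11}$$

Each $\Pi_\lambda$ is positive definite. Hence there is a centered Gaussian field $\Xi$ with $\mathbb E(\Xi(w+z)-\Xi(w))^2=2\gamma(z)$. For $\|z\|\le1$ this variance is at most $CT$. Take independent copies $\Xi^s$, $s\in\mathcal S$.

For unit $u$ and $w,w+u\in\mathcal D_s/\sigma$, set

$$X(s,w,u)=\frac{\sqrt p}{\sigma^{3/2}}\Big[(f_0-\bar f)\big(q_s(\sigma(w+u))\big)-(f_0-\bar f)\big(q_s(\sigma w)\big)\Big],$$

$$Y(s,w,u)=\Xi^s(w+u)-\Xi^s(w).$$

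**Lemma 5 (Covariance).** *On an event in $\mathcal G$ of high probability, the conditional covariance of $X(s,w,u)$ and $X(s',w',u')$ is within $n^{-1/15}$ of the covariance of the corresponding $Y$ variables, whenever $s\ne s'$ or $\|w-w'\|\le T/2$.*

*Proof.* Let $\Gamma(q,q')$ be the conditional covariance of $|q^*x|$ and $|q'^*x|$ given $\mathcal G$, averaged over $v'$ with $\beta$ fixed. Put $r=\|q\|_\beta$, $r'=\|q'\|_\beta$ and $\varrho=\langle q,q'\rangle_\beta/(rr')$.

Two conditionally independent copies of $v$ have correlation $1-\tau^2$. For a Gaussian pair $(A,A')$, the derivative of $\mathbb E|A||A'|$ with respect to the covariance is $\mathbb E\operatorname{sign}(AA')$. Therefore

$$\Gamma(q,q')=\frac2\pi\langle q,q'\rangle_\beta\int_0^{\tau^2}\arcsin\big((1-a)\varrho\big)\,da.\tag{12}$$

Events for $\beta$ of probability $e^{-cn}$ can be ignored, since $|\Gamma|\le C$ and $\sigma\ge n^{-C}$. We may thus assume $r,r'\asymp1$.

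*Different charts.* By the separation of $\mathcal S$, we may also assume $|\varrho|\le1-c$. Then $\Gamma/\tau^2$ has bounded second derivatives. The contribution to the covariance of the $X$ variables is $O(\tau^2\sigma^2/\sigma^3)=O(T\tau)$.

*The same chart.* Let $q,q'$ have chart coordinates differing by $z$, with $\|z\|\le\tau$. Put $\chi^2=2(1-\varrho)$, so that

$$\|q-q'\|_\beta^2=(r-r')^2+rr'\chi^2.$$

In particular $\chi\le C\tau$. Using $\arccos((1-a)\varrho)=\sqrt{2a+\chi^2}\,(1+O(\tau^2))$ in (12) gives

$$\Gamma=\tau^2\langle q,q'\rangle_\beta-\frac{2rr'}{3\pi}\big[(2\tau^2+\chi^2)^{3/2}-\chi^3\big]+O(\tau^5).$$

By flatness, the centered variables $r^2-1$ and $r'^2-1$ have variance $O(1/n)$, and $r^2-r'^2$ has variance $O(\tau^2/n)$. Also $\|q-q'-z\|\le C\tau n^{-1/2}\log^2n$. Hence $\mathbb E|\chi-\|z\|_\beta|\le C\tau n^{-1/2}\log^2n$.

The bracket above is $O(\tau^3)$, and it is $C\tau^2$-Lipschitz in $\chi$. Comparing with (11),

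$$\mathbb E\Gamma(q,q')=\text{const}-\sigma^3\gamma(z/\sigma)+O(\tau^3n^{-1/2}\log^2n).$$

The constant cancels in increments. So the mean of the conditional covariance of the $X$ variables has error $O(T^3n^{-1/2}\log^2n)$.

*Concentration.* The conditional covariance is $\sigma^{-3}$ times an average of $p$ independent terms. On the event $\Omega$ of Lemma 7 for $(\beta,v')$, each term is at most $C\sigma^2n$ in magnitude. By Cauchy–Schwarz and the preceding estimate, its absolute value has mean at most $C\sigma^3T$. Lemma 7 bounds the deviation, uniformly, by

$$C\sqrt{TM\log n/n}+CM\log n/n.$$

Since $M\le n^{1/7}$, all these errors are $o(n^{-1/15})$. ∎

### C.3 Wells of the Gaussian field

Fix a hyperplane $H\subset\mathbb R^n$ through the origin. In this subsection, gradients, densities and volumes are taken in $H$. Let $\nu=\int_0^12\lambda\,m(d\lambda)\asymp T$. Let $\mathcal Y$ be the centered ball of radius $2\sqrt{\nu n}$, and let $\omega$ be the volume of a ball of radius $\sqrt n$.

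**Lemma 6 (Gaussian wells).** *Let $w:\mathcal Y\to H$ be continuous, with image of diameter $o(T)$. Suppose that $\|y-y'\|\le\kappa\|w(y)-w(y')\|$, where $\kappa/\sqrt n$ is at most a sufficiently small constant. With probability at least $1.8^{-n}$, the set of $y\in\mathcal Y$ satisfying*

$$\Xi(w(y)+u)-\Xi(w(y))-y^*u\ge3\sqrt n\quad\text{for all unit }u\in H\tag{13}$$

*has volume at least $e^{-C_1n}\omega$, where $C_1$ depends only on $\theta$.*

*Proof.* Split $m$ at $\lambda=1$ to write $\Xi=\Xi_1+\Xi_2$ with independent summands. The field $\Xi_1$, from $\lambda<1$, is smooth, and $G=\nabla\Xi_1$ is stationary with $G(w)\sim\mathcal N(0,\nu I)$. We take $\Xi_2$ stationary. Its variance $\nu_2$ is of order $1$, and its correlation function satisfies $0\le\varrho(z)\le\Pi_1(z)$.

*Step 1: the covariance of $G$.* Write $\operatorname{Cov}(G(w),G(w+z))=\nu I-\Sigma(z)$. Differentiating $\Pi_\lambda$ gives

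$$e^*\Sigma e=\int_0^1\mathbb E\Big[2\lambda\|e\|_\beta^2\big(1-e^{-\lambda\|z\|_\beta^2}\big)+4\lambda^2\langle e,z\rangle_\beta^2\,e^{-\lambda\|z\|_\beta^2}\Big]m(d\lambda).$$

The first term defines a diagonal form $D=\operatorname{diag}(a_i)$. By Cauchy–Schwarz and the inequality $be^{-b}\le1-e^{-b}$,

$$D\preceq\Sigma\preceq3D.\tag{14}$$

Let $a=\int_0^12\lambda(1-\Pi_\lambda(z))\,m(d\lambda)$ and $\phi_i=\mathbb Ee^{-\lambda\beta_iz_i^2}$. Then

$$a_i-a=\frac{1-\theta}\theta\int_0^12\lambda(1-\phi_i)\prod_{j\ne i}\phi_j\;m(d\lambda).$$

We have $\sum_i(1-\phi_i)\prod_{j\ne i}\phi_j\le1-\Pi_\lambda\le\min(1,\lambda\|z\|^2)$. Therefore

$$a_i\ge a,\qquad\sum_i(a_i-a)\le a/\theta,\qquad a\le C\|z\|.\tag{15}$$

In particular $\|\Sigma(z)\|\le C\|z\|$.

*Step 2: the first moment.* At $w=w(y)$, define for $\|u\|\le1$

$$R(u)=\big[\Xi_1(w+u)-\Xi_1(w)-G(w)^*u\big]+\big[\Xi_2(w+u)-\varrho(u)\Xi_2(w)\big].$$

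By Step 1 and the bound $\int_1^\infty\lambda\,m(d\lambda)\le C$, we have $\operatorname{Var}(R(u)-R(u'))\le C\|u-u'\|^2$.

Condition on $G(w)$ and $\Xi_2(w)$. This does not increase these variances, and it gives $R(u)$ a mean of magnitude at most $C\|G(w)\|/\sqrt\nu$. By the Sudakov–Fernique and Markov inequalities, there is a constant $C_2$ such that $\sup|R|\le C_2\sqrt n$ with conditional probability at least $1/2$, whenever $\|G(w)\|\le3\sqrt{\nu n}$.

For a large constant $A$, let $E_y$ be the event

$$\|G(w)-y\|\le\sqrt n,\qquad\Xi_2(w)\le-A\sqrt{\nu_2n},\qquad\sup|R|\le C_2\sqrt n.$$

For unit $u$ we have $\varrho(u)\le\Pi_1(u)\le1-\theta/2$. Hence $E_y$ implies (13) once $A$ is large enough, and we fix such an $A$. Let $L$ be the volume of $\{y\in\mathcal Y:E_y\text{ holds}\}$. The law of $G(w(y))$ does not depend on $y$, so

$$\mathbb EL\ge\tfrac14\,\omega\,\mathbb P(N\ge A\sqrt n)\ge n^{-C}e^{-A^2n/2}\omega.\tag{16}$$

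*Step 3: close pairs.* Let $z=w(y')-w(y)$ and $\epsilon=0.01/A^2$. Call the pair $(y,y')$ close if $\Pi_1(z)>\epsilon$. Since

$$\Pi_1(z)\le\exp\Big(-\frac\theta2\sum_i\min(z_i^2,1)\Big),$$

such a $z$ has boundedly many entries exceeding $1$ in magnitude, and its other entries have bounded norm. As $\|z\|\le n$, these vectors are covered by $n^C$ balls of constant radius.

For fixed $y$, the close points $y'$ therefore occupy volume at most $n^C(C\kappa/\sqrt n)^{n-1}\omega$. For small $\kappa/\sqrt n$ this is at most $\mathbb EL$. Close pairs thus contribute at most $(\mathbb EL)^2$ to $\mathbb EL^2$.

*Step 4: the remaining pairs.* We dominate the joint density of the two gradients by a single function that does not depend on $z$. Their average and their difference are independent, with covariances $\nu I-\Sigma/2$ and $2\Sigma$.

Concavity in $\lambda$ gives $1-\Pi_\lambda\ge\lambda(1-\epsilon)$ for $\lambda\le1$, so $c\le a\le n$. By (15), at most $100/\theta$ entries of $D$ exceed $1.01a$. Form $\hat D$ by rounding each $\max(a_i,1.01a)$ up to a power of $1.01$. Then $D\preceq\hat D\preceq1.03D$, and $\hat D$ belongs to a fixed family of $n^C$ matrices. By (14), and because $\|\Sigma\|=o(\nu)$,

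$$2\Sigma\preceq6\hat D\preceq3.09\,(2\Sigma),\qquad\nu I-\Sigma/2\preceq\nu I\preceq1.01\,(\nu I-\Sigma/2).$$

If $\Sigma_1\preceq\Sigma_2\preceq b\Sigma_1$, the centered Gaussian densities satisfy $\phi_{\Sigma_1}\le b^{n/2}\phi_{\Sigma_2}$. Hence the joint density of the two gradients at $(g,g')$ is at most

$$3.13^{n/2}\sum_{\hat D}\phi_{\nu I}\Big(\frac{g+g'}2\Big)\,\phi_{6\hat D}(g'-g).$$

This function has total mass at most $n^C3.13^{n/2}$. Integrating it over $\|g-y\|,\|g'-y'\|\le\sqrt n$, and then over $y$ and $y'$, gives at most $n^C3.13^{n/2}\omega^2$.

Independently of the gradients, both conditions on $\Xi_2$ hold with probability at most $e^{-A^2n/(1+\epsilon)}$. Comparing with (16),

$$\frac{\mathbb EL^2}{(\mathbb EL)^2}\le1+n^C\,3.13^{n/2}e^{0.01n}\le1.79^n.$$

The Paley–Zygmund inequality now gives $\mathbb P(L\ge\mathbb EL/2)\ge1.8^{-n}$. ∎

### C.4 Proof of Theorem 3

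Condition on $\mathcal G$, in the events of Lemmas 4 and 5 and with $\|v'\|\le3\sqrt n$ for every sample. Keep only the $s$ supplied by Lemma 4. The function

$$V_s(w)=\sqrt p\,\sigma^{-3/2}\,\bar f(q_s(\sigma w))$$

has Hessian between $-\kappa$ and $-c\kappa$, where $\kappa=C\sqrt{n/M}$.

Let $\mathcal Y_s$ be the ball $\mathcal Y$ in $H=s^\perp$. In the original units, its elements are gradients of norm at most $C\sqrt{n\tau/p}=o(n^{-3/2})$. By Lemma 4, each $y\in\mathcal Y_s$ determines a point $w_s(y)$ with $\nabla V_s(w_s(y))=-y$. The unit ball about this point lies in $\mathcal D_s/\sigma$.

The image of $w_s$ has diameter at most $C\sqrt{TM}=o(T)$. So for $M\ge C$, the map $w_s$ satisfies the hypotheses of Lemma 6. Moreover, for unit $u$,

$$V_s(w_s(y)+u)-V_s(w_s(y))\ge-y^*u-\sqrt n.\tag{17}$$

*Transfer from the Gaussian field.* For each $s$, draw $N_0=\lceil e^{C_1n}\operatorname{vol}(\mathcal Y)/\omega\rceil$ independent uniform points of $\mathcal Y_s$. By Lemma 6, the probability that no drawn point satisfies (13) for its field $\Xi^s$ is at most

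$$\big(1-1.8^{-n}/2\big)^{1.9^n/2}=o(1).$$

Apply Lemma 8 conditionally on the drawn points. Let $I$ be the set of drawn pairs $(s,y)$, and let $U$ index an $n^{-C}$-net of unit vectors in each hyperplane. The random vectors are $X(s,w_s(y),u)$ and $Y(s,w_s(y),u)$. The shift is the left side of (17), and $t=\sqrt n$.

Truncating at $\|v''\|\le3\sqrt n$ changes probabilities, means and covariances by exponentially small amounts. We then have

$$\Lambda\le Cn\log n,\qquad B\le C\sqrt{n/(p\sigma)}=C\sqrt M/n,\qquad V\le CT,\qquad\Delta\le2n^{-1/15}.$$

Thus $\Lambda B\le t$, and the error in Lemma 8 tends to zero.

Call $(s,y)$ *successful* if, with $w=w_s(y)$,

$$f_0\big(q_s(\sigma(w+u))\big)-f_0\big(q_s(\sigma w)\big)\ge d:=\tfrac12\sigma^{3/2}\sqrt{n/p}\quad\text{for all unit }u\perp s.\tag{18}$$

Since $f_0$ is w.h.p. $C\sqrt n$-Lipschitz, the inequality obtained on the net extends to all unit vectors with the factor $1/2$ in (18). So w.h.p. some drawn pair is successful.

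Let $\mathcal L$ be the total volume of successful pairs, summed over $s$. Given the data, the probability of drawing one is at most $N_0\mathcal L/\operatorname{vol}(\mathcal Y)$. It follows that w.h.p.

$$\mathcal L\ge\frac{\operatorname{vol}(\mathcal Y)}{2N_0}\ge\tfrac14e^{-C_1n}\omega.$$

*Smoothing.* By hypothesis $\mu\le\sigma/\sqrt{\log n}$. For flat $q$, the variable

$$h_\mu(q^*x)-|q^*x|+\mu\log2=\mu\log\big(1+e^{-2|q^*x|/\mu}\big)$$

is bounded by $\mu$ and has second moment at most $C\mu^3$. By Lemma 7, uniformly over flat unit vectors,

$$|(f_\mu-f_0)-(F_\mu-F_0)|\le C\sqrt{\mu^3n\log n/p}+C\mu n\log n/p=o(d).$$

Next, $\frac{\partial}{\partial r}\mathbb E[h_\mu(rN)-r|N|]=O(\mu^2/r^2)$. By (6), $\|\nabla(F_\mu-F_0)\|\le C\mu^2$ at flat points. Since $d=\sigma^2\sqrt M/(2n)$, the variation of $F_\mu-F_0$ across a well is at most $C\mu^2\sigma\le CM^{-3/2}d$.

For $M\ge C$, the left side of (18) therefore stays positive when $f_0$ is replaced by $f_\mu$. For every successful pair, $f_\mu\circ q_s$ has a local minimizer in the open ball of radius $\sigma$ about $\sigma w_s(y)$.

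*Counting.* For each $s$, choose a maximal set of successful $y$ whose images $w_s(y)$ are more than $2$ apart. The corresponding minimizers are distinct. Every successful $y$ lies within $2\kappa$ of a chosen one. The number of minimizers is thus at least

$$\tfrac14e^{-C_1n}\Big(\frac{\sqrt n}{2\kappa}\Big)^{n-1}\ge(cM)^{(n-1)/2}.\qquad∎$$

## Appendix D: Auxiliary Lemmas

Let $\Omega$ be the event that $\|v\|\le3\sqrt n$ and $\beta$ has at least $\theta n/2$ nonzero entries.

**Lemma 7 (Uniform Bernstein bound).** *Let $\varphi_a(\beta,v)$ be indexed by a subset of the ball of radius $C$ in $\mathbb R^{4n}$, with $\mathbb E\varphi_a^2\le n^C$. Suppose that on $\Omega$ the map $a\mapsto\varphi_a$ is $n^C$-Lipschitz and bounded by $B$, where $B\ge n^{-C}$. Then w.h.p., for every $a$, the average of $\varphi_a$ over the $p$ samples is within*

$$C\sqrt{\mathbb E[\varphi_a^2;\Omega]\,n\log n/p}+CBn\log n/p$$

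*of its mean.*

*Proof.* Since $\mathbb P(\Omega^c)\le e^{-cn}$, w.h.p. all samples lie in $\Omega$. Replacing $\varphi_a$ by $\varphi_a1_\Omega$ changes its mean by an exponentially small amount. Apply Bernstein's inequality and a union bound over an $n^{-C'}$-net, which has $e^{O(n\log n)}$ points. For large $C'$, moving to the nearest net point changes the average, the mean and the $L^2$ norm by at most $B/p$. ∎

The last lemma follows the smooth-maximum interpolation method of [4, 5]. Related max–min approximations appear in [3]. We prove the form that we need. For $z\in\mathbb R^{I\times U}$, write $\mathcal M(z)=\max_i\min_uz_{iu}$.

**Lemma 8 (Gaussian comparison).** *Let $X=\sum_jX_j$ be a sum of independent centered vectors in $\mathbb R^{I\times U}$, with $\|X_j\|_\infty\le B$. Suppose that each coordinate of $X$ has variance at most $V$. Let $Y$ be a centered Gaussian vector whose covariance is entrywise within $\Delta$ of that of $X$. If $\Lambda=\log|I\times U|\ge1$ and $\Lambda B\le t$, then every deterministic shift $a$ satisfies*

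$$\mathbb P(\mathcal M(a+X)\ge t)\ge\mathbb P(\mathcal M(a+Y)\ge2t)-C\Big(\frac{\Lambda\Delta}{t^2}+\frac{\Lambda^2BV}{t^3}\Big).$$

*Proof.* Let $\eta=4\Lambda/t$ and

$$\Theta(z)=\frac1\eta\log\sum_i\Big(\sum_ue^{-\eta z_{iu}}\Big)^{-1}.$$

Then $|\Theta-\mathcal M|\le t/4$. The gradient of $\Theta$ is a probability vector $\pi_{iu}=\pi_i\pi_{u|i}$. The logarithm of each factor is $2\eta$-Lipschitz in the $\ell^\infty$ norm. Writing $\pi[\cdot]$ for the average under $\pi$,

$$\Theta''[h,h]=\eta\Big(2\sum_i\pi_i\Big(\sum_u\pi_{u|i}h_{iu}\Big)^2-\pi[h]^2-\pi[h^2]\Big).$$

Let $\Psi$ be $\Theta$ composed with a smooth step that rises from $0$ to $1$ on $[5t/4,7t/4]$. The entries of $\Psi''$ have absolute sum at most $C\eta/t$. Differentiating the weights once more and using Jensen's inequality gives

$$|\Psi'''[h,h,k]|\le C\eta^2t^{-1}\|k\|_\infty\,\pi[h^2].\tag{19}$$

Take $Y$ independent of $X$, and put $Z=a+\sqrt\lambda X+\sqrt{1-\lambda}\,Y$. Gaussian integration by parts gives

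$$\frac d{d\lambda}\mathbb E\Psi(Z)=\frac1{2\sqrt\lambda}\sum_j\mathbb E\Psi'(Z)[X_j]-\frac12\mathbb E\langle\Psi''(Z),\operatorname{Cov}Y\rangle.$$

Expand the $j$th term about $Z^j=Z-\sqrt\lambda X_j$, which is independent of $X_j$. The leading term has mean zero. The next contributes $\frac12\mathbb E\langle\Psi''(Z^j),\operatorname{Cov}X_j\rangle$, and in it we replace $Z^j$ by $Z$.

Since $\eta B\le4$, the weights change by bounded factors between $Z^j$ and $Z$. By (19), the Taylor remainder and the replacement each cost at most

$$C\eta^2t^{-1}B\;\mathbb E\sum_{i,u}\pi_{iu}(Z)\operatorname{Var}(X_{j,iu}).$$

Summing over $j$ bounds the derivative by $C\eta\Delta/t+C\eta^2BV/t$ in absolute value. Integrate over $\lambda\in[0,1]$ and use $1\{\mathcal M\ge2t\}\le\Psi\le1\{\mathcal M\ge t\}$. ∎
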